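# Exactly Optimal Fairness in the Stochastic Multi-armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Fair-MAB problem of Patil, Ghalme, Nair and Narahari, each arm $i$ must hold a share $r_i$ of the pulls after every round, up to a tolerance $\alpha$. Their meta-algorithm achieves this for small quotas, and with UCB1 its $r$-Regret is eventually at most a constant. We analyze a meta-algorithm that is fair for every feasible quota vector and every learner, and prove that it loses nothing. On every sample path, its $r$-Regret exceeds that of the best fair schedule with known means by at most the learner's regret on a subset of the rounds. With a suitable learner and positive quotas, this cumulative excess tends to zero. When the quotas sum to less than one, it does so exponentially fast, with the best possible exponent on each instance. The same algorithm attains the Lai–Robbins constant for arms without a quota. Finally, we determine the minimax $r$-Regret up to universal constants for every quota vector, tolerance and horizon.

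## 1 Introduction

A bandit algorithm that only maximizes reward eventually neglects all arms but the best. When the arms are advertisers, workers or groups of users, each may be entitled to a share of the pulls. Patil et al. [1] model this as the Fair-MAB problem. Each of $k$ arms has a quota $r_i$ and must receive at least $\lfloor r_it\rfloor-\alpha$ of the first $t$ pulls, for every $t$. Performance is measured by the $r$-Regret, which charges only for pulls beyond the quotas.

The main theorem of [1] says that their meta-algorithm Fair-Learn meets this requirement with any learner, provided every $r_i<1/k$. The journal version [2] raises the threshold to $1/(k-1)$. With UCB1 as the learner, [1] states two $r$-Regret bounds. One is $O(\sqrt{T\ln T})$ and is distribution-free. The other is $(1+\pi^2/3)\sum_i\Delta_i$, for positive quotas and large $T$, where $\Delta_i$ is the gap of arm $i$. These results leave open what the smallest $r$-Regret of a fair algorithm is, and whether a black-box framework can reach it. We answer both questions.

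**Our contributions:** Section 2 introduces an explicit quantity $\Phi_\mu(T)\le\sum_i\Delta_i$. Our main result, Theorem 1 in Section 3, shows that it is the least $r$-Regret of any fair schedule, even with known means. The theorem also reduces Fair-MAB to a bandit problem with changing sets of available arms, with no loss over $\Phi_\mu(T)$. It holds whenever $\sum_ir_i\le1$, which is necessary for fairness. The fairness test in our framework comes from apportionment theory [3, 4]; the lossless regret guarantee is what we add.

We then give a horizon-free learner whose $r$-Regret, for distinct means in $(0,1)$ and positive quotas summing to less than one, is
$$\Phi_\mu(T)+e^{-T\,\Gamma_\mu(T)+o(T)}.$$
The exponent $\Gamma_\mu(T)$ is explicit and bounded away from zero. Theorem 2 gives this bound and also covers zero quotas. Theorem 3 removes the factor $\sqrt{\ln T}$ from the distribution-free bound and finds its dependence on $r$. Section 4 states the matching lower bounds, including the optimality of $\Gamma_\mu(T)$. Proofs are in Section 5 and the appendix, examples in Section 6, and comparisons with earlier work in Section 7.

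## 2 The Model

### 2.1 The Fair-MAB Problem

There are $k\ge2$ arms. As in [1], arm $i$ gives independent Bernoulli rewards with unknown mean $\mu_i$. For the analysis we label the arms so that $\mu_1\ge\dots\ge\mu_k$, and put $\Delta_i=\mu_1-\mu_i$. The quotas are known and satisfy only
$$r_i\ge0,\qquad s:=1-\sum_ir_i\ge0 .$$

A *schedule* is an infinite sequence of arms $i_1,i_2,\dots$. We write $N_{i,t}$ for the number of pulls of arm $i$ in the first $t$ rounds, $N_t$ for the vector of these counts, and $\hat\mu_{i,\ell}$ for the average of the first $\ell$ rewards of arm $i$. The Bernoulli relative entropy is denoted by $\mathrm{kl}$. The letter $C$ denotes universal constants.

### 2.2 Notion of Fairness

We take the tolerance $\alpha\ge0$ to be an integer, since a real tolerance imposes the same constraint as its integer part. Let
$$q_i(t)=(\lfloor r_it\rfloor-\alpha)_+,\qquad n_t=t-\sum_iq_i(t),\qquad K=k(\alpha+1).$$
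For $u\ge t$ we have
$$r_it-\alpha-1\le q_i(t)\le r_it,\qquad q_i(u)-q_i(t)<r_i(u-t)+1,\qquad st\le n_t\le st+K. \tag{1}$$

**Definition 1** ([1]). A schedule is *$\alpha$-fair* if $N_{i,t}\ge q_i(t)$ for all $i$ and all $t\ge1$. An algorithm is $\alpha$-fair if every schedule it can produce is.

The constraint applies to all rounds because the horizon is unknown.

### 2.3 Notions of Regret

**Definition 2** ([1]). The *$r$-Regret* is $\mathcal R^r(T)=\mathbb E[R_\mu(T)]$, where
$$R_\mu(T)=\sum_i\Delta_i\,\big(N_{i,T}-q_i(T)\big).$$

Call a round $t\le T$ a *surplus round* if $N_{i_t,t}>q_{i_t}(T)$, and let $G_T$ be the set of these rounds. For a fair schedule,
$$R_\mu(T)=\sum_{t\in G_T}\Delta_{i_t},\qquad |G_T\cap[1,t]|=\sum_i\big(N_{i,t}-q_i(T)\big)_+\le n_t\quad(t\le T). \tag{2}$$

Zero $r$-Regret can be impossible even with known means. If several pulls fall due just after round $T$, some must be made early. For $S\subseteq[k]$ define
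$$b_T(S)=\max_{u\ge T}\Big\{\sum_{i\in S}\big(q_i(u)-q_i(T)\big)-(u-T)\Big\}.$$
This is nondecreasing in $S$, and $b_T(\emptyset)=0$. By (1), $0\le b_T(S)\le|S|-1$ for nonempty $S$.

**Definition 3.** With $S_j=\{j,\dots,k\}$, the *unavoidable $r$-Regret* is
$$\Phi_\mu(T)=\sum_{j=2}^k(\mu_{j-1}-\mu_j)\,b_T(S_j).$$

Thus $0\le\Phi_\mu(T)\le\sum_{i<k}\Delta_i$. For any other mean vector $\nu$, we define $R_\nu$ and $\Phi_\nu$ by sorting the arms according to $\nu$.

## 3 A Lossless Framework for Fair-MAB Algorithms

Our meta-algorithm restricts the learner only when the outstanding pulls fill every round up to some deadline.

> **Algorithm 1: Lazy-Learn.** Input: $r$, $\alpha$ and a learner. In each round $t=1,2,\dots$:
>
> 1. Let $D_t(u)=\sum_i\big(q_i(u)-N_{i,t-1}\big)_+$. Call a time $u\ge t$ *tight* if $D_t(u)=u-t+1$.
> 2. If no time is tight, let $A_t=[k]$. Otherwise let $u_t$ be the first tight time and let $A_t=\{i:N_{i,t-1}<q_i(u_t)\}$.
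> 3. Pull the arm $i_t\in A_t$ chosen by the learner, and report the reward to it.

A learner that ignores $A_t$ can also be used: a proposal outside $A_t$ is replaced by any arm of $A_t$.

**Theorem 1.** *Let $r_i\ge0$, $\sum_ir_i\le1$ and $\alpha\ge0$.*

1. *Lazy-Learn is $\alpha$-fair for every learner. Conversely, every $\alpha$-fair schedule satisfies $i_t\in A_t$ for all $t$.*
2. *For every $\alpha$-fair schedule, every $\mu$ and every $T$,*
$$\Phi_\mu(T)\ \le\ R_\mu(T)\ \le\ \Phi_\mu(T)+\sum_{t\in G_T}\Big(\max_{j\in A_t}\mu_j-\mu_{i_t}\Big). \tag{3}$$

By part 1, the learner is overruled only when its proposal has no fair continuation. By part 2, always pulling the best arm of $A_t$ is optimal at all horizons simultaneously. We call the summand in (3) the *loss* of round $t$. It is charged only while $t\in G_T$, so a mistake stops counting once the quota of the pulled arm catches up with it.

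Suppose $s+\min_ir_i>0$. By (7) below, $A_t$ is found by looking $k/(s+\min_ir_i)$ rounds ahead, which is at most $k^2$ for the quotas allowed in [1]. We make no claim about running time when $s=\min_ir_i=0$.

We now choose a learner. For $s>0$, let $\lambda$ be the unique positive solution of
$$\sum_ie^{-r_i\lambda}=\tfrac12+s\lambda . \tag{4}$$
For $s=0$, put $\lambda=k$. In both cases $s\lambda\le k$. Let $g(y)=\ln y+\sqrt{\ln y}$ for $y\ge1$, and $g(y)=0$ otherwise. Define $V_i(0,h)=1$ and, for $\ell\ge1$,
$$V_i(\ell,h)=\max\big\{v\in[\hat\mu_{i,\ell},1]:\ \ell\,\mathrm{kl}(\hat\mu_{i,\ell},v)\le g(h/\ell)\big\}.$$
**Lazy-UCB** pulls an arm of $A_t$ that maximizes $U_i(t)=V_i(N_{i,t-1},h_t)$, where $h_t=t/\lambda$. This is an index in the style of MOSS [8] and kl-UCB++ [9], with $\lambda$ in place of the number of arms.

To state its rate, let $\mathcal M$ be the set of vectors in $(0,1)^k$ with distinct entries. For $\nu\in\mathcal M$, all fair schedules with $R_\nu(T)=\Phi_\nu(T)$ have the same count vector $N^*_T(\nu)$. It depends on $\nu$ only through the ranking of the arms; see (9). When $s>0$, all $r_i>0$ and $\mu\in\mathcal M$, define
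$$\theta_1=1,\qquad \theta_i=\frac{r_i}{r_i+s}\quad(i\ne1),\qquad w^i_j=\theta_i\big(r_j+s\mathbf 1\{j=i\}\big),\qquad I_i(\nu)=\sum_jw^i_j\,\mathrm{kl}(\nu_j,\mu_j),$$
and
$$\Gamma_\mu(T)=\inf\Big\{I_i(\nu):\ \nu\in\mathcal M\text{ has best arm }i,\text{ and either }i\ne1\text{ or }N_T^*(\nu)\ne N^*_T(\mu)\Big\}. \tag{5}$$
Every $\nu$ in (5) ranks the arms differently from $\mu$. Hence $\Gamma_\mu(T)$ takes finitely many values as $T$ varies, all positive.

**Theorem 2.** *Lazy-UCB has the following properties.*

*(a) If every sub-optimal arm has a positive quota, then $\mathcal R^r(T)-\Phi_\mu(T)\to0$. Moreover, almost surely $R_\mu(T)=\Phi_\mu(T)$ for all large $T$.*

*(b) If $s>0$, all $r_i>0$ and $\mu\in\mathcal M$, then $\mathcal R^r(T)\le\Phi_\mu(T)+e^{-T\Gamma_\mu(T)+o(T)}$.*

*(c) For all $r$ and $\mu$,*
$$\limsup_{T\to\infty}\frac{\mathcal R^r(T)}{\ln T}\le\sum_{i:\ r_i=0<\Delta_i}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu_1)}.$$

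For the distribution-free bounds, let $B_T=\max_ib_T([k]\setminus\{i\})$. If $n_T=0$, every fair algorithm has zero $r$-Regret at $T$. Otherwise let $H_T$ be the unique positive solution of
$$\sum_ie^{-q_i(T)/H_T}=\tfrac12+\frac{n_T}{H_T}. \tag{6}$$

**Theorem 3.** *(a) For all $\mu$ and $T$, Lazy-UCB satisfies*
$$\mathcal R^r(T)\le Cs\min\{T,\sqrt{\lambda T}\}+3K\le C\sqrt{skT}+3K.$$

*(b) Fix $T$ with $n_T\ge1$. With $h_t\equiv H_T$ in place of $t/\lambda$, it satisfies, for all $\mu$,*
$$\mathcal R^r(T)\le B_T+Cn_T\min\{1,H_T^{-1/2}\}.$$

Theorems 1 and 2 are proved in Section 5, and Theorem 3 in Appendix B.1.

## 4 Cost of Fairness

The conventional regret equals $\sum_i\Delta_iq_i(T)+\mathcal R^r(T)$. By Theorem 1, the cost of $\alpha$-fairness with known means is therefore exactly $\sum_i\Delta_iq_i(T)+\Phi_\mu(T)$. The next theorem, proved in Appendix B.2, shows that the additional cost of learning in Theorems 2 and 3 is also necessary.

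**Theorem 4.** *Consider any $\alpha$-fair algorithm, possibly randomized.*

*(a) Let $s>0$ and all $r_i>0$. Suppose $\mathcal R^r(T)-\Phi_\nu(T)\to0$ on every instance $\nu\in\mathcal M$. Then on every $\mu\in\mathcal M$,*
$$\mathcal R^r(T)\ge\Phi_\mu(T)+e^{-T\Gamma_\mu(T)-o(T)}.$$

*(b) Let $s>0$. Suppose $\mathcal R^r(T)=o(T^a)$ on every instance, for every $a>0$. Then $\liminf_T\mathcal R^r(T)/\ln T$ is at least the sum in Theorem 2(c).*

*(c) For every $T$ with $n_T\ge1$,*
$$\sup_{\mu\in[0,1]^k}\mathcal R^r(T)\ \ge\ \max\Big\{B_T,\ \frac{n_T}{160}\min\{1,H_T^{-1/2}\}\Big\}\ \ge\ \frac{s}{160}\min\{T,\sqrt{\lambda T}\}.$$

Hence the minimax $r$-Regret is
$$\Theta\big(B_T+n_T\min\{1,H_T^{-1/2}\}\big),$$
with constants independent of $k,r,\alpha$ and $T$. Without knowing $T$, Lazy-UCB attains this order up to the additive term $3K$.

## 5 Proof of Theoretical Results

**Proof of Theorem 1**

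*Part 1.* We show by induction on $t$ that Lazy-Learn maintains
$$D_t(u)\le u-t+1\quad\text{for all }u\ge t-1 .$$
For $t=1$ this says $\sum_iq_i(u)\le u$, which holds by (1).

Assume it holds at $t$. The set $A_t$ is nonempty, because a tight time has $D_t(u)\ge1$. Let $u\ge t$. If $u$ is not tight, then $D_{t+1}(u)\le D_t(u)\le u-t$. If $u$ is tight, then $u\ge u_t$, so $N_{i_t,t-1}<q_{i_t}(u)$ and $D_{t+1}(u)=D_t(u)-1=u-t$. This completes the induction. In particular $D_{t+1}(t)=0$, which is fairness at round $t$.

The converse follows from the next observation.

**Observation 1.** *Suppose an $\alpha$-fair schedule has a tight time in round $t$. Then all pulls in rounds $t,\dots,u_t$ go to $A_t$, and $N_{i,u_t}=q_i(u_t)$ for all $i\in A_t$.*

Indeed, these rounds must supply $D_t(u_t)$ pulls to the arms of $A_t$, and there are exactly that many rounds.

Also, $N_{i,t-1}\ge q_i(t-1)$ and (1) give $u_t-t+1<(u_t-t+1)\sum_{i\in A_t}r_i+k$. So whenever $A_t\ne[k]$,
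$$(u_t-t+1)\big(s+\min_ir_i\big)<k. \tag{7}$$

*Part 2.* For $S\subseteq[k]$ let $e_T(S)=\sum_{i\in S}(N_{i,T}-q_i(T))$. Summation by parts gives
$$R_\mu(T)=\sum_{j=2}^k(\mu_{j-1}-\mu_j)\,e_T(S_j).$$
At most $u-T$ pulls go to $S$ in rounds $T+1,\dots,u$. Fairness at all times $u\ge T$ therefore gives $e_T(S)\ge b_T(S)$. This proves the first inequality in (3).

The second rests on the following lemma. It says that earlier mistakes cannot push the number of forced surplus pulls above what is unavoidable.

**Lemma 1.** *For every $\alpha$-fair schedule and every $S\subsetneq[k]$, at most $b_T(S)$ rounds $t\in G_T$ have $A_t\subseteq S$. Each such round has $u_t>T$.*

We have
$$\mu_1-\max_{l\in A_t}\mu_l=\sum_{j=2}^k(\mu_{j-1}-\mu_j)\,\mathbf 1\{A_t\subseteq S_j\}.$$
By Lemma 1, the sum of this quantity over $t\in G_T$ is at most $\Phi_\mu(T)$. Adding the losses and using (2) proves (3). $\square$

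*Proof of Lemma 1.* Let $t\in G_T$ have $A_t\subseteq S$. Since $S\ne[k]$, the time $u_t$ exists. We have $q_{i_t}(T)<N_{i_t,t}\le q_{i_t}(u_t)$, so $u_t>T$.

Take the first such round $t$, and write $A=A_t$ and $u=u_t$. By Observation 1, all pulls in rounds $t,\dots,u$ go to $A$. Thus every round counted in the lemma is a surplus pull of an arm in $A$, and there are at most $e_T(A)$ of them.

The same observation gives $\sum_{i\in A}N_{i,T}+(u-T)=\sum_{i\in A}q_i(u)$. Therefore
$$e_T(A)=\sum_{i\in A}\big(q_i(u)-q_i(T)\big)-(u-T)\le b_T(A)\le b_T(S).\qquad\square$$

We record the equality case. For a vector $\nu$, let $L_j(\nu)=\{l:\nu_l<\nu_j\}$. The proof of the first inequality shows that, for a fair schedule,
$$R_\nu(T)=\Phi_\nu(T)\iff e_T(L_j(\nu))=b_T(L_j(\nu))\ \text{ for all }j. \tag{8}$$
For $\nu\in\mathcal M$ with best arm $i$, this determines the counts:
$$N^*_{j,T}(\nu)=q_j(T)+b_T\big(L_j(\nu)\cup\{j\}\big)-b_T\big(L_j(\nu)\big)\qquad(j\ne i). \tag{9}$$
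The best arm receives the rest:
$$N^*_{i,T}(\nu)=T-\sum_{j\ne i}q_j(T)-b_T([k]\setminus\{i\})\ \ge\ (r_i+s)T-k. \tag{10}$$
If $N_T\ne N^*_T(\nu)$, then $R_\nu(T)-\Phi_\nu(T)$ is at least the smallest gap between two entries of $\nu$.

**Proof of Theorem 2**

We use two consequences of inequality (A1) in Appendix A. For $\ell\ge1$,
$$0\le V_i(\ell,h)-\hat\mu_{i,\ell}\le\sqrt{g(h/\ell)/(2\ell)}. \tag{11}$$
For $x>0$,
$$V_i(\ell,h)<\mu_i-x\ \Longrightarrow\ \ell\ge1,\quad\hat\mu_{i,\ell}<\mu_i,\quad\ell\,\mathrm{kl}(\hat\mu_{i,\ell},\mu_i)\ge g(h/\ell)+2\ell x^2. \tag{12}$$

*Parts (a) and (c).* We may assume that the means are not all equal. Let $\delta$ be the smallest positive difference between two means, and fix $0<x<\delta/3$. Define
$$W=\{t:\ U_j(t)<\mu_j-x\text{ for some }j\},\qquad W'=\{(i,\ell):\ \ell\ge1,\ \hat\mu_{i,\ell}>\mu_i+x\}.$$
By (A3), $\mathbb E|W'|<\infty$. The function $e^{-g}$ is nonincreasing and $\int_0^\infty e^{-g(y)}dy=3$. So (12) and (A2) give
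$$\mathbb E|W|\le k\sum_{\ell\ge1}\sum_{t\ge1}e^{-g(t/(\lambda\ell))-2\ell x^2}\le3k\lambda\sum_{\ell\ge1}\ell e^{-2\ell x^2}<\infty .$$

Consider a round $t\in G_T$ that pulls an arm $i$ with $r_i>0$, and let $\ell=N_{i,t-1}$. Then $t>\ell\ge m(T)$, where $m(T)=\min_{j:r_j>0}q_j(T)$ grows linearly in $T$. For all $T$ beyond a deterministic threshold, (11) gives $U_i(t)\le\hat\mu_{i,\ell}+x$.

If $t\notin W$ and $(i,\ell)\notin W'$, then every $j\in A_t$ satisfies
$$\mu_j-x\le U_j(t)\le U_i(t)\le\mu_i+2x.$$
Since $3x<\delta$, the round has no loss. The total loss from surplus pulls of arms with positive quota is therefore at most
$$|\{t\in W:t>m(T)\}|+|\{(i,\ell)\in W':\ell\ge m(T)\}|.$$
Almost surely this is zero for all large $T$. Its expectation tends to zero by dominated convergence. Pulling an optimal arm causes no loss, so (3) proves (a).

Now let $r_i=0<\Delta_i$. Arm $i$ lies in $A_t$ only when $A_t=[k]$, so pulling it requires $U_i(t)\ge U_1(t)$. If it is pulled with $\ell\ge1$ earlier samples, $t\notin W$ and $(i,\ell)\notin W'$, then
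$$\ell\,\mathrm{kl}(\mu_i+x,\mu_1-x)\le g(T/\lambda).$$
Hence $\mathbb EN_{i,T}\le g(T/\lambda)/\mathrm{kl}(\mu_i+x,\mu_1-x)+O(1)$. Each such pull has loss $\Delta_i$, the quantity $\Phi_\mu(T)$ is bounded, and $g(T/\lambda)\sim\ln T$. Applying (3) and letting $x\to0$ proves (c).

*Part (b).* All $O(\cdot)$ and $o(\cdot)$ terms here are deterministic and may depend on $k,r,\alpha,\mu$. Let $T$ be large, and write $\Gamma=\Gamma_\mu(T)$.

We claim that on the event $N_T\ne N_T^*(\mu)$ there are an arm $i$, a vector $\nu\in[0,1]^k$ and sample sizes $\ell_j\le T$ such that
$$I_i(\nu)\ge\Gamma,\qquad\ell_j\ge w^i_jT-O(1),\qquad|\hat\mu_{j,\ell_j}-\nu_j|=O(T^{-1/2})\quad\text{for all }j. \tag{13}$$

The claim proves (b) as follows. Each $\mathrm{kl}(\cdot,\mu_j)$ is bounded and uniformly continuous on $[0,1]$, so (13) implies
$$\sum_j\ell_j\,\mathrm{kl}(\hat\mu_{j,\ell_j},\mu_j)\ge T\Gamma-o(T).$$
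There are at most $(T+1)^{2k}$ choices of sample sizes and values of the sample means. By independence of the arms and (A2), each choice satisfying this inequality has probability at most $e^{-T\Gamma+o(T)}$. A union bound gives $\mathbb P(N_T\ne N_T^*(\mu))\le e^{-T\Gamma+o(T)}$. Since $R_\mu(T)\le T$, part (b) follows.

To prove the claim, note that by continuity $I_i(\nu)\ge\Gamma$ whenever $i\ne1$ and $\nu_i=\max_j\nu_j$.

*Case 1: some round $t\in G_T$ with $A_t=[k]$ pulls an arm $i\ne1$.* Take $\ell_j=N_{j,t-1}$ and $\nu_j=U_j(t)$. Then $i$ maximizes $\nu$, and
$$\ell_i\ge q_i(T)=w_i^iT-O(1).$$
Fairness to the other arms gives $\ell_i\le(r_i+s)t+K$, so $t\ge\theta_iT-O(1)$. Consequently $\ell_j\ge q_j(t-1)\ge w^i_jT-O(1)$ for $j\ne i$. All sample sizes are linear in $T$, so (11) gives the last condition in (13).

*Case 2: every round $t\in G_T$ with $A_t=[k]$ pulls arm 1.* Take $\ell_j=N_{j,T}$ and $p_j=\hat\mu_{j,\ell_j}$. By Lemma 1 and (7), every surplus round with $A_t\ne[k]$ has $t>T-k/s$. Over these last rounds each sample mean changes by $O(1/T)$. By (11) there is $\eta=O(T^{-1/2})$ such that $|U_j(t)-p_j|\le\eta$ in all of them, for all $j$.

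Sort the $p_j$ and split them into groups at every gap larger than $2\eta$. Let $\nu_j$ be the largest value in the group of $j$. Then $|\nu_j-p_j|\le2k\eta$. In the last rounds, $\nu_j>\nu_l$ implies $U_j(t)>U_l(t)$.

If some $i\ne1$ maximizes $\nu$, then (13) holds, because $\ell_j\ge r_jT-O(1)$ and $w^i_j\le r_j$.

Otherwise arm 1 is the unique maximizer of $\nu$, and we take $i=1$. Every surplus round now pulls an arm that maximizes $\nu$ over $A_t$. Theorem 1 is a deterministic statement, so we may apply it with $\nu$ in place of $\mu$. It gives $R_\nu(T)=\Phi_\nu(T)$. By (8) and (10),
$$N_{1,T}=N^*_{1,T}(\mu)\ge(r_1+s)T-k.$$
With fairness to the other arms, this gives the sample sizes in (13).

It remains to show $I_1(\nu)\ge\Gamma$. By continuity, it suffices to find a ranking obtained by breaking the ties of $\nu$ whose vector $N_T^*$ differs from $N_T^*(\mu)$. Suppose there is none. For $j\ne1$, break the ties so that $j$ is last in its group, and write $L=L_j(\nu)$. Then
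$$N_{j,T}-q_j(T)=e_T(L\cup\{j\})-e_T(L)\ \ge\ b_T(L\cup\{j\})-b_T(L)=N^*_{j,T}(\mu)-q_j(T).$$
The inequality uses $e_T\ge b_T$ and (8). The last equality is (9) for the chosen ranking. Thus $N_T\ge N_T^*(\mu)$ in every coordinate. Both vectors sum to $T$, so they are equal, a contradiction. $\square$

## 6 Examples

The following comparisons are calculations rather than simulations. Recall that Fair-Learn with $\alpha=0$ pulls the arm with the largest deficit $r_i(t-1)-N_{i,t-1}$ whenever some deficit is positive.

**Fairness: Fair-Learn vs. Lazy-Learn.** Let $r=(0.6,0.36,0.01)$ and $\alpha=0$, and let the learner open with arm 3. Fair-Learn continues with arms $1,2,1,2$. Then $N_{1,5}=2<3=q_1(5)$, so its guarantee does not extend to all feasible quotas. After the same first four pulls, Lazy-Learn has $A_5=\{1\}$.

**$r$-Regret: Fair-Learn vs. Lazy-UCB.** Let $\alpha=0$, $\mu\in\mathcal M$, and $r_i=1/d$ for an integer $d>2k$. Write $T=pd+\tau$ with $0\le\tau<d$. Then $b_T(S)=(|S|-(d-\tau))_+$.

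If $\tau=d-1$, then $\Phi_\mu(T)=\sum_{i<k}\Delta_i$, and no fair algorithm has smaller $r$-Regret.

If $k<\tau\le d-k$, then $\Phi_\mu(T)=0$ and the $r$-Regret of Lazy-UCB is exponentially small. Fair-Learn has given every arm at least $p+1$ pulls by round $pd+k+1$. Its $r$-Regret is therefore at least $\sum_i\Delta_i$, with any learner.

**The exponent for two arms.** For $k=2$ we have $\Phi_\mu(T)=0$ and
$$\Gamma_\mu(T)=\min_{v\in[\mu_2,\mu_1]}\Big\{r_2\,\mathrm{kl}(v,\mu_2)+\frac{r_1r_2}{1-r_1}\,\mathrm{kl}(v,\mu_1)\Big\}.$$

**Dependence on the quotas.** Let $s>0$ and let $T$ be large. If one arm holds the whole quota $1-s$, then (4) gives $k-\frac32\le s\lambda\le k$. The minimax $r$-Regret is then $\Theta(\sqrt{skT})$. If the quota is shared equally, it is
$$\Theta\Big(s\sqrt{kT\ln\big(e\min\{k,1/s\}\big)}\Big).$$
To check this, put $y=\lambda/k$ and $a=\max\{s,1/k\}$, so that $e^{-(1-s)y}=\frac1{2k}+sy$. This forces $y>\frac14$. It also gives $e^{-y}\le ae^y$, so $y\ge\frac12\ln(1/a)$. In the other direction, $y\le2$ if $s\ge\frac12$, and $y\le\max\{1,2\ln(2/a)\}$ otherwise.

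## 7 Related Work

Meeting quotas at all times is a classical problem when nothing has to be learned. Still [3] and Balinski and Young [4] characterize the house-monotone apportionment methods that satisfy quota, and Tijdeman [5] constructs schedules with small discrepancy. Our set $A_t$ is a one-sided form of the look-ahead test in [3, 4], and part 1 of Theorem 1 adapts their characterization. Postponing mandatory work as long as possible is familiar from real-time scheduling [6]. Formula (9) has the form of Edmonds' greedy solution over a polymatroid [7].

The loss in (3) is the per-round regret of sleeping bandits [10]. Genalti et al. [11] relate sleeping bandits to a different deadline problem, in which packets may be dropped. Our lower bounds use the change of measure of Lai and Robbins [12], in the form given in [13]. Using consistency at every alternative to bound a large-deviation rate, as in Theorem 4(a), is an idea of Bahadur [14].

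Li et al. [15] study minimum selection rates as an asymptotic constraint. Degenne et al. [16] show that free observations make regret bounded. In their model cumulative regret cannot decrease, whereas a quota eventually absorbs a mistaken pull. For bandits with offline data, [17, 18] determine the minimax regret up to logarithmic factors. Mandatory pulls play a similar role in Theorems 3 and 4(c), which have no logarithmic gap.

**Comparison with Patil et al. [1, 2]:** The model, the $r$-Regret and the black-box viewpoint are theirs. We remove the cap on individual quotas and replace the constant $(1+\pi^2/3)\sum_i\Delta_i$ by the exact optimum, with an optimal remainder. Section 6 shows that Fair-Learn itself achieves neither. Their algorithm is cheaper per round. Theorem 2 is asymptotic, and we do not claim that Lazy-UCB does better at every finite horizon.

**Comparison with Fang et al. [19]:** They replace the constraint by a penalty. For the penalized regret they prove a gap-dependent bound with an additive $O(k)$ term, and distribution-free bounds $O(\sqrt{kT\ln T})$ and $\Omega(s\sqrt{kT})$. Under the hard constraint, our upper and lower bounds match for each $r$. They show that the minimax rate depends on how the quota is divided, and not only on $s$.

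## 8 Discussion and Future Work

When the sub-optimal arms have positive quotas, a fair learner can recover all the reward it lost while learning. Almost surely, from some round on, its pull counts are those of an optimal fair schedule with known means. The reduction behind this, inequality (3), uses no assumption about how the rewards are observed. It can therefore be combined with other learners and feedback models. We do not know whether a lossless reduction exists when several arms are pulled in each round, or when arms can be unavailable.

## Appendix A: Preliminaries

**Relative entropy.** For $0\le p\le v\le v'\le1$,
$$\mathrm{kl}(p,v')\ge\mathrm{kl}(p,v)+2(v'-v)^2. \tag{A1}$$
This follows by integrating $\partial_z\mathrm{kl}(p,z)=\frac{z-p}{z(1-z)}\ge4(z-v)$ over $[v,v']$. We also use the standard bounds
$$\mathrm{kl}(p,v)\ge p\ln(1/v)-\ln2,\qquad\mathrm{kl}(\tfrac12\pm\epsilon,\tfrac12)\le4\epsilon^2 .$$

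**Maximal Chernoff inequality** (see [9]). For $M,z>0$,
$$\mathbb P\big(\exists\,\ell\ge M:\ \hat\mu_{i,\ell}\le\mu_i,\ \mathrm{kl}(\hat\mu_{i,\ell},\mu_i)\ge z\big)\le e^{-Mz}. \tag{A2}$$
The same bound holds with $\hat\mu_{i,\ell}\ge\mu_i$. In particular, for $x>0$,
$$\mathbb P\big(\exists\,\ell\ge M:\ \hat\mu_{i,\ell}\ge\mu_i+x\big)\le e^{-2Mx^2}. \tag{A3}$$

**Change of measure** ([13]). For any algorithm, instances $\nu,\mu$, and event $E$ determined by the first $t$ rounds,
$$\sum_j\mathbb E_\nu[N_{j,t}]\,\mathrm{kl}(\nu_j,\mu_j)\ \ge\ \mathrm{kl}\big(\mathbb P_\nu(E),\mathbb P_\mu(E)\big)\ \ge\ \mathbb P_\nu(E)\ln\frac1{\mathbb P_\mu(E)}-\ln2. \tag{A4}$$

## Appendix B: Omitted Proofs

### B.1 Distribution-free $r$-Regret

**Lemma 2.** *Let $n,h>0$ and $m_1,\dots,m_k\ge0$ be real numbers with $\sum_ie^{-m_i/h}\le\frac12+\frac nh$. Run Lazy-UCB with any scales $h_t$. Let $G$ be a random set of at most $n$ rounds, each satisfying*
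$$1\in A_t,\qquad h/2\le h_t\le h,\qquad N_{i_t,t-1}\ge m_{i_t}.$$
*Then $\mathbb E\sum_{t\in G}\Delta_{i_t}\le Cn\min\{1,h^{-1/2}\}$.*

*Proof.* The sum is at most $n$, so assume $h\ge1$ and put $\epsilon=h^{-1/2}$. Define
$$Z=\sup_{\ell\ge0}\big(\mu_1-V_1(\ell,h/2)\big)_+,\qquad Y_{i,\ell}=\big(V_i(\ell,h)-\mu_i-\epsilon\big)_+ .$$
Suppose $t\in G$ pulls arm $i$ with $\ell$ earlier samples. The index is nondecreasing in its scale and $U_i(t)\ge U_1(t)$, so
$$\Delta_i\le Z+\epsilon+Y_{i,\ell}.$$

We first bound $Z$ by peeling, as in [8, 9]. Let $M$ range over $1,\frac32,(\frac32)^2,\dots$. If $V_1(\ell,h/2)<\mu_1-x$ for some $\ell\in[M,3M/2)$, then (12) gives $\hat\mu_{1,\ell}<\mu_1$ and
$$\mathrm{kl}(\hat\mu_{1,\ell},\mu_1)\ge\frac2{3M}\Big(\ln\frac h{3M}\Big)_++2x^2 .$$
By (A2), this has probability at most $\min\{1,3M/h\}^{2/3}e^{-2Mx^2}$. Summing over $M$ and integrating over $x>0$ gives
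$$\mathbb EZ\le\sum_{M\le h}(3/h)^{2/3}M^{1/6}+\sum_{M>h}M^{-1/2}\le C\epsilon .$$

It remains to bound the expected sum of the $Y$ terms by $Cn\epsilon$. For real $M\ge h/4$, (A3) gives
$$\mathbb E\sup_{\ell\ge M}(\hat\mu_{i,\ell}-\mu_i-\epsilon)_+\le\int_\epsilon^\infty e^{-2Mx^2}dx\le\frac{e^{-2M/h}}{4M\epsilon}\le\epsilon\,e^{-M/h}. \tag{14}$$

*Case 1: $n<h/4$.* Here $\sum_ie^{-m_i/h}\le\frac34$, so every $m_i\ge h/4$. For $\ell\ge m_i$, the right side of (11) is at most $\sqrt{2g(4)}\,\epsilon\le3\epsilon$. By (14),
$$\mathbb E\max_i\sup_{\ell\ge m_i}Y_{i,\ell}\le3\epsilon+\epsilon\sum_ie^{-m_i/h}\le4\epsilon .$$
This suffices because $|G|\le n$.

*Case 2: $n\ge h/4$.* Each pair $(i,\ell)$ occurs in at most one round. For $\ell\ge h$ the index equals $\hat\mu_{i,\ell}$, so (14) gives $\mathbb EY_{i,\ell}\le\epsilon e^{-\ell/h}$.

For $1\le\ell<h$, combine (11) with $g(y)\le C\sqrt y$ and $\mathbb E|\hat\mu_{i,\ell}-\mu_i|\le\ell^{-1/2}$. This gives $\mathbb EY_{i,\ell}\le Ch^{1/4}\ell^{-3/4}$. Also $Y_{i,0}\le1$. The terms with $\ell<h$ therefore total at most $C\sqrt h$, and they occur only if $e^{-m_i/h}>1/e$. Hence
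$$\sum_i\sum_{\ell\ge m_i}\mathbb EY_{i,\ell}\le C\sqrt h\sum_ie^{-m_i/h}\le C\sqrt h\Big(\frac12+\frac nh\Big)\le3Cn\epsilon.\qquad\square$$

**Proof of Theorem 3.** By Lemma 1, at most $B_T\le k$ rounds of $G_T$ have $1\notin A_t$. For (b), apply Lemma 2 to the other rounds of $G_T$, with $n=n_T$, $h=H_T$ and $m_i=q_i(T)$.

For (a), the case $s=0$ follows from (1) and (2). Let $s>0$, and remove from $G_T$:

- the rounds with $1\notin A_t$;
- its first $K$ rounds;
- the rounds with $N_{i_t,t-1}<r_{i_t}T$, of which there are at most $\alpha+1$ per arm.

The removed rounds cost at most $3K$. For $\tau=T,T/2,T/4,\dots$, at most $s\tau$ of the remaining rounds lie in $(\tau/2,\tau]$, by (1) and (2). By (4), Lemma 2 applies to them with $n=s\tau$, $h=\tau/\lambda$ and $m_i=r_i\tau$. Their expected cost is at most $Cs\min\{\tau,\sqrt{\lambda\tau}\}$. Summing over $\tau$ proves the first bound, and $s\lambda\le k$ gives the second. $\square$

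### B.2 Cost of Fairness

**Proof of Theorem 4(a).** Fix $\nu\in\mathcal M$ with best arm $i$, and let $E_t=\{N_t=N^*_t(\nu)\}$. The hypothesis and the remark after (10) give $\mathbb P_\nu(E_t)\to1$. By (9) and (10), $\mathbb E_\nu N_{j,t}/t\to r_j+s\mathbf 1\{j=i\}$. So (A4) yields
$$\mathbb P_\mu(E_t)\ge\exp\big(-tI_i(\nu)/\theta_i-o(t)\big).$$

Suppose $\nu$ is admissible in (5) at time $T$. If $i=1$, take $t=T$. Then $E_t$ implies $N_T\ne N_T^*(\mu)$.

If $i\ne1$, take $t=\lceil(r_iT+2k)/(r_i+s)\rceil=\theta_iT+O(1)$, which is at most $T$ for large $T$. On $E_t$, equations (10) and (9) give
$$N_{i,T}\ge N_{i,t}\ge r_iT+k>N^*_{i,T}(\mu).$$

In both cases $\mathbb P_\mu(N_T\ne N_T^*(\mu))\ge e^{-TI_i(\nu)-o(T)}$. Multiplying by the smallest gap between entries of $\mu$ gives the same lower bound for $\mathcal R^r(T)-\Phi_\mu(T)$.

Admissibility depends on $\nu$ only through its ranking. Given $\xi>0$, fix for each of the $k!$ rankings one $\nu$ whose value $I_i(\nu)$ is within $\xi$ of the infimum for that ranking. The $o(T)$ term is uniform over these finitely many vectors, so
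$$\mathcal R^r(T)-\Phi_\mu(T)\ge e^{-T(\Gamma_\mu(T)+\xi)-o(T)}.$$
As $\xi$ is arbitrary, the claim follows. $\square$

**Proof of Theorem 4(b).** If $\mu_1=1$, the sum is zero. Otherwise let $r_i=0<\Delta_i$, and obtain $\nu$ from $\mu$ by raising the $i$th mean to $\nu_i\in(\mu_1,1)$.

Let $E=\{N_{i,T}\le n_T/2\}$. Since $n_T\ge sT$, we have $R_\nu(T)=\Omega(T)$ on $E$ and $R_\mu(T)=\Omega(T)$ off $E$. The hypothesis gives $\mathbb P_\mu(E)\to1$ and $\mathbb P_\nu(E)\le T^{-1+o(1)}$. By (A4), with $\mu$ and $\nu$ exchanged,
$$\mathbb E_\mu[N_{i,T}]\,\mathrm{kl}(\mu_i,\nu_i)\ge(1-o(1))\ln T.$$
Let $\nu_i\downarrow\mu_1$, multiply by $\Delta_i/\mathrm{kl}(\mu_i,\mu_1)$, and sum over these arms. The other terms of the $r$-Regret are nonnegative by fairness. $\square$

**Proof of Theorem 4(c).** If arm $i$ has mean 1 and the others have mean 0, then $\Phi_\mu(T)=b_T([k]\setminus\{i\})$. Theorem 1 gives the bound $B_T$.

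Write $n=n_T$, $m_i=q_i(T)$, $H=\max\{1,H_T\}$ and $\epsilon=1/(20\sqrt H)$. By (6) and monotonicity,
$$\sum_ie^{-m_i/H}\ge\tfrac12+\frac nH. \tag{15}$$
The surpluses $F_i=N_{i,T}-m_i$ are nonnegative and sum to $n$. Let $\mathbb P_0$ be the law when all means are $\frac12$. Let $\mathbb P_i^\pm$ be the law when the $i$th mean is changed to $\frac12\pm\epsilon$.

Suppose that the $r$-Regret is less than $n\epsilon/8$ on every instance. Under $\mathbb P_i^+$ it equals $\epsilon\,\mathbb E[n-F_i]$, and under $\mathbb P_i^-$ it equals $\epsilon\,\mathbb E[F_i]$. Markov's inequality gives
$$\mathbb P_i^+(F_i>n/2)>\tfrac34,\qquad\mathbb P_i^-(F_i>n/2)<\tfrac14. \tag{16}$$

Let $a=\min\{n/2,4H\}$ and $E_i=\{F_i>a\}$. This event says that pull number $m_i+\lfloor a\rfloor+1$ of arm $i$ occurs by round $T$. It is therefore determined by the algorithm's randomness, the reward sequences of the other arms, and the first $m_i+\lfloor a\rfloor$ rewards of arm $i$. Data processing gives
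$$\mathrm{kl}\big(\mathbb P_i^\pm(E_i),\mathbb P_0(E_i)\big)\le4\epsilon^2(m_i+a)\le\frac{m_i+4H}{100H}. \tag{17}$$
Since $\mathbb P_i^+(E_i)>\frac34$, it follows that
$$\mathbb P_0(E_i)\ge2^{-4/3}e^{-(m_i+4H)/(75H)}\ge\tfrac13e^{-m_i/(2H)}. \tag{18}$$

*Case 1: $n\ge8H$.* Here $a=4H$, so $\sum_i\mathbb P_0(E_i)\le n/(4H)$. By (15) and (18), this sum is at least $n/(3H)$, a contradiction.

*Case 2: $n<8H$.* Here $a=n/2$, and the events $E_i$ are disjoint. If every $m_i\ge4H$, then (15) and (18) give $\sum_i\mathbb P_0(E_i)\ge e^2/6>1$. So some arm has $m_i<4H$. For that arm, (17) and Pinsker's inequality give $|\mathbb P_i^\pm(E_i)-\mathbb P_0(E_i)|\le\frac15$. This contradicts (16).

Hence some instance has $r$-Regret at least $n\epsilon/8=n/(160\sqrt H)$.

For the last inequality in (c), we may assume $s>0$. Suppose $n/H_T<s\lambda$. Since $n\ge sT$, we get $T/H_T<\lambda$, and so $m_i/H_T\le r_i\lambda$. Then (6) and (4) give
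$$\tfrac12+\frac n{H_T}\ge\sum_ie^{-r_i\lambda}=\tfrac12+s\lambda,$$
a contradiction. Thus $n/H_T\ge s\lambda$, and $n/\sqrt{H_T}\ge\sqrt{sT\cdot s\lambda}=s\sqrt{\lambda T}$. Together with $n\ge sT$, this completes the proof. $\square$
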